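# Beating the Lovász Hinge Takes Exponential Dimension: A Sharp Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász hinge is a $k$-dimensional convex surrogate for making $k$ binary predictions whose errors are scored by a submodular function. It is known to be inconsistent unless that function is modular. We determine how large the inconsistency is, and how many dimensions a convex surrogate needs in order to reduce it. The Lovász hinge is within a factor $2$ of optimal, and we compute its exact factor for every increasing, normalized submodular function. Our main result is that any fixed factor below $2$ requires dimension $2^{\Omega(k)}$ in the worst case, for all convex surrogates and all links. Conversely, for every $\gamma>0$, dimension $2^{\gamma k}$ suffices for some fixed factor below $2$. Among dimensions $d\ge k$, the Lovász hinge is therefore asymptotically optimal exactly when $\log d=o(k)$.

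## 1 Introduction

In structured binary classification, a learner predicts $k$ bits and pays $f(S)$, where $S$ is the set of bits it gets wrong. When $f$ is submodular, the Lovász hinge of Yu and Blaschko (2018) gives a convex training objective with only $k$ outputs, although there are $2^k$ labels. This economy has made it and its relatives popular in image segmentation (Berman et al., 2018).

Finocchiaro, Frongillo, and Nueve (2022) proved that the Lovász hinge is consistent if and only if $f$ is modular. Their later work (2025) also treats a class of label-dependent losses, including the Jaccard loss. These theorems do not say how much is lost, or whether another convex surrogate of moderate dimension would lose less.

Lower bounds for exact consistency (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021) cannot answer the second question. For the Jaccard loss, Zhang (2026) shows that exact consistency needs dimension $\Theta(2^k)$, whereas additive error $\epsilon$ needs only $O(k/\epsilon^2)$. Other trade-offs between consistency and dimension have been studied for quadratic surrogates (Struminsky et al., 2018) and for the mode (Nueve et al., 2024).

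We answer both questions. First, we find the exact approximation factor of the Lovász hinge under its best randomized link (§3). This factor is always below $2$ and equals $1$ only for modular $f$, which recovers the 2022 inconsistency theorem. We then turn to arbitrary convex surrogates. Let $\alpha^*(k,d)$ be the best factor achievable in dimension $d$, in the worst case over $f$, where the surrogate and link may depend on $f$. For any dimensions $d_k\ge k$, we prove
$$\alpha^*(k,d_k)\to 2\quad\Longleftrightarrow\quad \log d_k=o(k).$$
The lower bound (§4) also holds additively. For some losses with values in $[0,1]$, every convex surrogate of subexponential dimension has regret close to $1/2$. The converse (§5) uses a surrogate that estimates low-order marginals. The two bounds locate the threshold, but the constants in their exponents do not match.

The main obstacle is to construct a submodular function that is close to $1/2$ on exponentially many random sets of density $1/2$, yet close to its maximum $1$ on almost all sets. Balcan and Harvey (2010) prescribe low values on many sparse sets with small overlaps. Chekuri, Ueltzen, and Vondrák (2026, Theorem B.1) give, for each fixed $t$, connectivity functions that are small on the support of a $t$-wise independent distribution. Our argument needs dense sets whose distribution has exponentially small bias. We obtain them from a new exact junta theorem for monotone sets.

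## 2 Background

### 2.1 Notation

Labels and reports lie in $\mathcal Y=\{-1,1\}^k$. We write $\Delta_{\mathcal Y}$ for the distributions on $\mathcal Y$, $\bar p$ for the uniform distribution, and $L(u;p)=\mathbb E_{y\sim p}L(u,y)$ for expected loss. The coordinatewise product is $u\odot y$, and $\{u<t\}$ abbreviates $\{i\in[k]:u_i<t\}$. For $S\subseteq[k]$, let $\chi_S(y)=\prod_{i\in S}y_i$. Relative entropy $\mathrm{KL}$ is measured in nats, and binary entropy $H_2$ in bits. Appendix A lists the recurring symbols.

### 2.2 Submodular losses and the Lovász hinge

Let $\mathcal F_k$ consist of the increasing functions $f:2^{[k]}\to\mathbb R$ with $f(\varnothing)=0$ that are submodular, meaning $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. The target loss and its optimal value are
$$\ell^f(r,y)=f(\{r\odot y<0\}),\qquad \mathrm{OPT}(p)=\min_{r\in\mathcal Y}\ell^f(r;p).$$

On $\mathbb R^k_+$, the Lovász extension of $f$ is $F(x)=\int_0^\infty f(\{x>t\})\,dt$. It is convex and increasing (Bach, 2013). The Lovász hinge is $L^f(u,y)=F((\mathbf 1-u\odot y)_+)$. At $v\in\{-1,0,1\}^k$ it equals the structured abstain loss of Finocchiaro et al. (2022),
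$$\ell^f_{\rm abs}(v,y)=f(\{v\odot y<0\})+f(\{v\odot y\le0\}).$$
In particular, $L^f=2\ell^f$ on $\mathcal Y$, so $\inf_uL^f(u;p)\le2\,\mathrm{OPT}(p)$.

### 2.3 Approximate calibration

A *convex surrogate of dimension $d$* is a function $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ that is convex in its first argument. We do not assume that it is polyhedral or smooth, or that its infima are attained. A *link* is any map $\psi:\mathbb R^d\to\Delta_{\mathcal Y}$, and the loss of a randomized report is its expected loss. A sequence $(u_n)$ is *minimizing for $p$* if $L(u_n;p)\to\inf_uL(u;p)$.

**Definition 1.** Let $\alpha\ge1$. The pair $(L,\psi)$ is *$\alpha$-calibrated* for $\ell^f$ if, for every $p\in\Delta_{\mathcal Y}$ and every sequence $(u_n)$ minimizing for $p$,
$$\limsup_n\ell^f(\psi(u_n);p)\le\alpha\,\mathrm{OPT}(p).$$
We let $\alpha^*(k,d)$ be the infimum of the $\alpha$ such that every $f\in\mathcal F_k$ has an $\alpha$-calibrated pair with a convex surrogate of dimension at most $d$.

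For deterministic links, $1$-calibration is ordinary calibration, which is equivalent to consistency (Ramaswamy and Agarwal, 2016). A failure of Definition 1 gives a learning problem, with a single feature value, on which surrogate risk minimization misses the factor $\alpha$.

## 3 The exact approximation factor of the Lovász hinge

For $B\subseteq[k]$, let $\bar f_B$ be the average of $f$ over the subsets of $B$, and write $\bar f=\bar f_{[k]}$. Pairing each subset with its complement in $B$ gives $2\bar f_B\ge f(B)$. Define
$$\rho(f)=\min\{\rho\ge1:\ 2\bar f_B\le\rho f(B)\text{ for all }B\subseteq[k]\}.$$
The same pairing shows that $\rho(f)=1$ exactly when $f(S)+f(B\setminus S)=f(B)$ for all $S\subseteq B$, that is, when $f$ is modular. In general $\rho(f)\le2-2^{1-k}$, with equality for the 0-1 loss $f(S)=\min(|S|,1)$.

We use random thresholds, a standard way to round Lovász relaxations (Chekuri and Ene, 2011). For $\tau\ge0$, let $v^\tau_i=\operatorname{sign}(u_i)$ if $|u_i|>\tau$, and $v_i^\tau=0$ otherwise. Then
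$$L^f(u,y)=\int_{-\infty}^1f(\{u\odot y<\tau\})\,d\tau\ \ge\ \int_0^1\ell^f_{\rm abs}(v^\tau,y)\,d\tau. \tag{1}$$

**Theorem 2.** *Let $f\in\mathcal F_k$. Some link makes $L^f$ $\alpha$-calibrated if and only if $\alpha\ge\rho(f)$. The sign link, with arbitrary tie-breaking, is $2$-calibrated.*

*Proof.* The errors of the sign link lie in $\{v^\tau\odot y\le0\}$ for every $\tau\ge0$. By (1), its loss is at most $L^f(u,y)$, which proves the last claim.

To attain $\rho=\rho(f)$, draw $\tau$ uniformly from $[0,1]$ and replace the zeros of $v^\tau$ by independent fair signs. Fix $\tau$ and $y$, and put $M=\{v^\tau\odot y<0\}$ and $B=\{v^\tau\odot y\le0\}$. The error set is $M\cup S$, with $S$ a uniform subset of $B\setminus M$. For an independent uniform $S'\subseteq M$, submodularity gives $f(M\cup S)\le f(M)+f(S'\cup S)-f(S')$. Hence
$$\mathbb Ef(M\cup S)\le f(M)+\bar f_B-\bar f_M\le\tfrac12f(M)+\tfrac\rho2f(B)\le\tfrac\rho2\,\ell^f_{\rm abs}(v^\tau,y).$$
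By (1), this link has loss at most $\frac\rho2L^f(u,y)$, so it is $\rho$-calibrated.

Conversely, suppose $(L^f,\psi)$ is $\alpha$-calibrated. Fix $B$, and let $v$ be $0$ on $B$ and $1$ elsewhere. For a label $y$ equal to $1$ outside $B$, let $y'$ be $y$ with the signs on $B$ reversed, and let $p^y$ be the equal mixture of $y$ and $y'$.

For every $u$ and $\tau$, the sets $\{v^\tau\odot y<0\}$ and $\{v^\tau\odot y'\le0\}$ cover $B$, and likewise with $y,y'$ exchanged. Thus (1) gives $L^f(u;p^y)\ge f(B)=L^f(v;p^y)$, so $v$ is a minimizer. Since $\mathrm{OPT}(p^y)\le f(B)/2$, we get $\ell^f(\psi(v);p^y)\le\alpha f(B)/2$. After averaging over $y$, the errors of any fixed report form a uniform subset within $B$. Therefore $\bar f_B\le\alpha f(B)/2$. ∎

## 4 Beating the factor two takes exponential dimension

We now construct a loss on which every convex surrogate of subexponential dimension has factor close to $2$. Fix $0<\epsilon\le1/10$ throughout this section. The lemmas are proved in Appendix B.

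### 4.1 Optimal monotone sets are juntas

Order $\{0,1\}^n$ coordinatewise. An *up-set* is a subset closed under increasing coordinates. A set $D$ is *order-convex* if $x\le z\le y$ and $x,y\in D$ imply $z\in D$. A *$T$-junta* is a set whose indicator depends on at most $T$ coordinates.

Let $\mu^\theta$ be the product Bernoulli$(\theta)$ measure, in any dimension. Set $\theta_a=\frac12+a\epsilon$ and $\mu_a=\mu^{\theta_a}$ for $a=0,1,2$. We will charge sets according to the signed measure
$$\sigma=3\mu_2-\mu_1-\mu_0 .$$
The value $\sigma(G)$ is unchanged by adding irrelevant coordinates. The whole cube has value $1$, and $\{x:x_j=1\}$ has value $\frac12+5\epsilon$. Every up-set satisfies $\mu_2(G)\ge\mu_1(G)\ge\mu_0(G)$, and hence $\sigma(G)\ge\mu_0(G)$.

Monotone sets whose measure grows slowly with the bias are known to be approximable by juntas (Friedgut, 1998; see also Lifshitz, 2018). Approximation would give only an approximately submodular function below. The negative terms in $\sigma$ force minimizers to be juntas exactly. The key is that a small order-convex set, within which mass can be moved upward from $\mu_0$ to $\mu_2$, must be much larger under $\mu_1$.

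**Lemma 3.** *Let $D\subseteq\{0,1\}^n$ be nonempty and order-convex. Suppose $\mu_0(U)\le3\mu_2(U)$ for every $U\subseteq D$ that is upward closed within $D$. Then*
$$(1+2\epsilon^2)\ln\frac1{\mu_1(D)}\le\ln\frac1{\mu_0(D)}+1 .$$

**Proposition 4.** *Let $T=\lceil\epsilon^{-2/\epsilon^2}\rceil$, and let $w$ be a measure on $\{0,1\}^n$ with $0\le w\le4\mu_0$ pointwise. Every minimizer of $\sigma(G)+w(G^c)$ over up-sets $G$ is a $T$-junta.*

*Proof.* Suppose a minimizer $G$ depends on coordinate $j$, which we write last. Let $G_0\subsetneq G_1$ be its sections at $x_j=0$ and $x_j=1$. The set $D=D_j=G_1\setminus G_0$ is nonempty and order-convex.

If $U$ is upward closed within $D$, then $G\cup(U\times\{0\})$ is an up-set. Optimality gives $\sigma(U\times\{0\})\ge0$, that is,
$$3(1-\theta_2)\mu_2(U)\ge(1-\theta_1)\mu_1(U)+\tfrac12\mu_0(U). \tag{2}$$
In particular, $\mu_0(U)\le3\mu_2(U)$, so Lemma 3 applies.

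The set $G\setminus(D\times\{1\})$ is also an up-set. Optimality now gives $\sigma(D\times\{1\})\le w(D\times\{1\})\le2\mu_0(D)$, that is,
$$3\theta_2\mu_2(D)\le\theta_1\mu_1(D)+\tfrac52\mu_0(D). \tag{3}$$
Multiply (2) at $U=D$ by $\theta_2/(1-\theta_2)\ge1$ and compare with (3). Since $\theta_2(1-\theta_1)-\theta_1(1-\theta_2)=\epsilon$, we obtain
$$\frac{\epsilon}{1-\theta_2}\,\mu_1(D)\le2\mu_0(D),\qquad\text{and so}\qquad\mu_1(D)\le\mu_0(D)/\epsilon .$$

Put $t=\ln(1/\mu_0(D))$. Lemma 3 yields $(1+2\epsilon^2)(t-\ln\frac1\epsilon)\le t+1$, whence
$$2\epsilon^2t\le1+(1+2\epsilon^2)\ln\tfrac1\epsilon\le2\ln\tfrac1\epsilon .$$
Thus $\mu_0(D_j)\ge\epsilon^{1/\epsilon^2}$ for every relevant coordinate $j$. Finally, $\mu_0(D_j)$ is the inner product of $2\cdot\mathbf 1_G-1$ and $2x_j-1$ under $\mu_0$. Bessel's inequality gives $\sum_j\mu_0(D_j)^2\le1$, so at most $T$ coordinates are relevant. ∎

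### 4.2 A submodular function with exponentially many cheap sets

Let $\gamma_0=\epsilon^216^{-T}/(2T)$ and $N=\lceil e^{\gamma_0k}\rceil$. We attach a point of $\{0,1\}^N$ to each of the $k$ predictions.

**Lemma 5.** *For all large $k$, there are $x^1,\dots,x^k\in\{0,1\}^N$ with the following properties, where $A_j=\{i\in[k]:x^i_j=1\}$.*

*(i) For all $J\subseteq[N]$ with $|J|\le2T$ and all $z\in\{0,1\}^J$, at most $(1+\epsilon)2^{-|J|}k$ indices $i$ have $x^i_J=z$.*

*(ii) For every nonempty $S\subseteq[k]$, we have $\bigl|\frac1N\sum_j(-1)^{|S\cap A_j|}\bigr|\le N^{-1/4}$.*

Let $\mathcal G$ be the family of up-sets of $\{0,1\}^N$ that are $T$-juntas. Define
$$f(S)=\min_{G\in\mathcal G}\operatorname{cost}(S,G),\qquad \operatorname{cost}(S,G)=\sigma(G)+\frac2k\,\bigl|\{i\in S:x^i\notin G\}\bigr|. \tag{4}$$
The family $\mathcal G$ is too small to fit a random set $S$. It is not closed under union and intersection, but Proposition 4 lets us return to it at no extra cost.

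**Proposition 6.** *For all large $k$, the function (4) lies in $\mathcal F_k$ and takes values in $[0,1]$. Moreover, $f(A_j)\le\frac12+5\epsilon$ for every $j\in[N]$, and $\bar f\ge1-3\epsilon$.*

*Proof.* All costs are nonnegative and increasing in $S$. Taking $G$ to be empty, the whole cube, or $\{x:x_j=1\}$ gives $f(\varnothing)=0$, $f\le1$, and $f(A_j)\le\frac12+5\epsilon$, respectively.

For submodularity, let $G,G'\in\mathcal G$ attain $f(S),f(S')$. The measure $\sigma$ is additive, and $(s,g)\mapsto s(1-g)$ is submodular on $\{0,1\}^2$. Hence
$$f(S)+f(S')\ge\operatorname{cost}(S\cup S',G\cup G')+\operatorname{cost}(S\cap S',G\cap G'). \tag{5}$$
Both $G\cup G'$ and $G\cap G'$ depend only on a set $J$ of at most $2T$ coordinates. For any $R\subseteq[k]$, let $w$ place mass $2/k$ at $x^i_J$ for each $i\in R$. Lemma 5(i) gives $w\le4\mu_0$ on $\{0,1\}^J$. By Proposition 4, the minimum of $\operatorname{cost}(R,\cdot)$ over all up-sets depending only on $J$ is attained in $\mathcal G$. It is therefore at least $f(R)$. So the right side of (5) is at least $f(S\cup S')+f(S\cap S')$.

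Now let $S$ be uniform. For fixed $G\in\mathcal G$, Lemma 5(i) gives
$$\mathbb E\operatorname{cost}(S,G)\ge\sigma(G)+1-(1+\epsilon)\mu_0(G)\ge1-\epsilon .$$
By Hoeffding's inequality, the cost is below $1-2\epsilon$ with probability at most $e^{-\epsilon^2k/2}$. Also $|\mathcal G|\le N^T2^{2^T}$ and $T\gamma_0<\epsilon^2/2$. A union bound shows that $f(S)\ge1-2\epsilon$ with probability tending to one, so $\bar f\ge1-3\epsilon$ for large $k$. ∎

When $\epsilon$ is rational and $k$ is a multiple of a suitable constant, $\frac k2f$ is integer-valued with increments at most one. The hard function is then a scaled matroid rank function.

### 4.3 From cheap sets to all convex surrogates

For a subspace $W\subseteq\mathbb R^{\mathcal Y}$ containing the constants, let
$$\mathcal P(W)=\{p\in\Delta_{\mathcal Y}:p-\bar p\perp W\}.$$
A convex surrogate cannot distinguish the distributions in one such set. This observation underlies the bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). We need it in the following form.

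**Lemma 7.** *For every convex surrogate of dimension $d$, there are a subspace $W$ containing the constants, with $\dim W\le d+1$, and one sequence $(u_n)$ that is minimizing for every $p\in\mathcal P(W)$.*

The next lemma says that $\mathcal P(W)$ passes close to most translates of any distribution with small bias.

**Lemma 8.** *Let $\nu\in\Delta_{\mathcal Y}$ satisfy $|\mathbb E_\nu\chi_S|\le\beta$ for all $S\ne\varnothing$, and let $\nu_r$ be the law of $r\odot y$ for $y\sim\nu$. Let $W$ contain the constants and have dimension $m$. If $e_r$ is the total variation distance from $\nu_r$ to $\mathcal P(W)$, then*
$$\mathbb E_{r\sim\bar p}\,e_r\le\epsilon+\beta m^{3/2}/\sqrt\epsilon .$$

**Theorem 9.** *For every $0<\epsilon\le1/10$, there is $\gamma>0$ such that, for all large $k$, some $f\in\mathcal F_k$ with values in $[0,1]$ has the following property. For every convex surrogate of dimension $d\le2^{\gamma k}$ and every link $\psi$, there are $p\in\Delta_{\mathcal Y}$ and a sequence $(u_n)$ minimizing for $p$ with*
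$$\lim_n\ell^f(\psi(u_n);p)\ge1-5\epsilon\qquad\text{and}\qquad\mathrm{OPT}(p)\le\tfrac12+10\epsilon .$$

*Proof.* Take $f$ from (4) and $\gamma=\gamma_0/6$, so that $d+1\le\epsilon N^{1/6}$ for large $k$. Let $W$ and $(u_n)$ come from Lemma 7. After passing to a subsequence, $\psi(u_n)$ converges to a randomized report $q$.

Let $\nu$ be the law of the label $y$ with $\{y<0\}=A_j$, for uniform $j\in[N]$. By Lemma 5(ii), Lemma 8 applies with $\beta=N^{-1/4}$ and gives $\mathbb E_re_r\le2\epsilon$. The average of $\nu_r$ over $r$ is $\bar p$, so Proposition 6 gives
$$\mathbb E_r\,\ell^f(q;\nu_r)=\bar f\ge1-3\epsilon .$$
Hence some $r$ satisfies $\bigl(1-\ell^f(q;\nu_r)\bigr)+e_r\le5\epsilon$. Both summands are nonnegative.

Choose $p\in\mathcal P(W)$ at distance $e_r$ from $\nu_r$. The sequence $(u_n)$ is minimizing for $p$. Since the loss lies in $[0,1]$,
$$\ell^f(q;p)\ge\ell^f(q;\nu_r)-e_r\ge1-5\epsilon,\qquad \ell^f(r;p)\le\frac1N\sum_jf(A_j)+e_r\le\tfrac12+10\epsilon .\qquad∎$$

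## 5 Constructing a surrogate that beats the factor two

It remains to show that any positive exponential rate improves on the Lovász hinge. Fix $0<\lambda<1/2$ and put $s=\lfloor\lambda k\rfloor$. Two distributions on a $k$-dimensional cube are *$s$-indistinguishable* if their marginals agree on every set of at most $s$ coordinates. We use the same term for random subsets of $[k]$.

### 5.1 Comparing distributions with the same marginals

Such distributions nearly agree on sparse sets.

**Lemma 10.** *There are $\delta>0$ and a sequence $\eta_k\to0$, depending only on $\lambda$, such that any $s$-indistinguishable random sets $X,X'\subseteq[k]$ satisfy*
$$\sum_{|A|\le\delta k}\bigl|\Pr[X=A]-\Pr[X'=A]\bigr|\le\eta_k .$$

An error set need not be sparse. We will make it sparse by deleting several independent error sets, and use submodularity to bound the price of doing so.

**Proposition 11.** *There is $\xi>0$, depending only on $\lambda$, such that the following holds for all large $k$ and all $f\in\mathcal F_k$. If $p,p'$ are $s$-indistinguishable and $r'\in\mathcal Y$ satisfies $\ell^f(r';p')\le\mathrm{OPT}(p)$, then $\ell^f(r';p)\le(2-\xi)\,\mathrm{OPT}(p)$.*

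*Proof.* Write $\mathrm{OPT}=\mathrm{OPT}(p)$, and let $r$ attain it. For $y\sim p$ and $y'\sim p'$, set
$$M=\{r\odot y<0\},\qquad X=\{r'\odot y<0\},\qquad X'=\{r'\odot y'<0\}.$$
We must bound $\mathbb Ef(X)$. The sets $X$ and $X'$ are $s$-indistinguishable.

Let $C=\{r\odot r'<0\}$ and $\phi=f(C)$. Order $C$, and let $b_i$ be the increment of $f$ when $i\in C$ is added to its predecessors. Put $b_i=0$ outside $C$, and $b(S)=\sum_{i\in S}b_i$. Then $b_i\ge0$, $b(S)\le f(S)$, and $b(C)=\phi$.

The function $c=f-b$ is nonnegative and submodular, with $c(C)=0$. In particular,
$$c(S\cup S')\le c(S)+c(S'),\qquad c(S\cap S')\le c(S)+c(S'). \tag{6}$$
Let $g(S)=f(S\cup C)-\phi=c(S\cup C)$. Then $g\in\mathcal F_k$ and $g\le c$. We give two bounds in terms of $\kappa=\mathbb Ec(X')$.

*First bound.* Each $i\in C$ lies in exactly one of $M$ and $X$. Since $\mathbb Eb(X)=\mathbb Eb(X')$, we have $\mathbb Eb(M)+\mathbb Eb(X')=\phi$. Therefore
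$$\phi+\mathbb Ec(M)+\kappa=\mathbb Ef(M)+\mathbb Ef(X')\le2\,\mathrm{OPT}.$$
In particular, $\phi\le2\,\mathrm{OPT}$. From $X\subseteq M\cup C$ we get $f(X)\le\phi+c(M)$, and so
$$\mathbb Ef(X)\le2\,\mathrm{OPT}-\kappa. \tag{7}$$

*Second bound.* Take $\delta$ from Lemma 10, and set $t=\lceil16/\delta\rceil$ and $m=3\cdot8^t$. Independently of $X$, draw independent sets $Z_1,\dots,Z_m$, each a union of $t$ independent copies of $X'$. Call $l\in[m]$ *useful* if $|X\setminus Z_l|\le\delta k$, and define
$$\hat X=(X\cup C)\cap\bigcap_{l\text{ useful}}(X\cup Z_l)\ \supseteq\ X .$$
Then
$$f(X)\le b(\hat X)+g(X)+\sum_{l\text{ useful}}\min\{\phi,\,c(X\cup Z_l)\}. \tag{8}$$
Indeed, if some summand equals $\phi$, use $f(X)\le\phi+g(X)$. Otherwise, apply (6) to $f(X)\le b(\hat X)+c(\hat X)$. We bound the three terms of (8) in expectation.

For the first term, we claim that $\Pr[i\in\hat X\setminus X]\le1/8$ for every $i$. This is immediate if $\Pr[i\notin X]\le1/8$. Otherwise, $i$ lies in all the $Z_l$ with probability at most $(1-8^{-t})^m\le1/16$.

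Condition on $i\notin X$ and on $l$ being the first index with $i\notin Z_l$. The set $X$ and the $t$ sets forming $Z_l$ remain independent, each conditioned to avoid $i$. Since $s\ge2$, they all contain a given $j$ with the same probability $a_j$. The conditional expectation of $|X\setminus Z_l|$ is thus
$$\sum_ja_j(1-a_j)^t\le k/t .$$
By Markov's inequality, $l$ fails to be useful with conditional probability at most $1/16$. When it is useful, $i\notin\hat X$. This proves the claim, and hence
$$\mathbb Eb(\hat X)\le\mathbb Eb(X')+\phi/8\le\mathrm{OPT}+\phi/8 .$$

For the second term, partition $[k]$ into at most $2/\lambda$ blocks $B$ of size at most $s$, which is possible for large $k$. Then
$$\mathbb Eg(X)\le\sum_B\mathbb Eg(X\cap B)=\sum_B\mathbb Eg(X'\cap B)\le2\kappa/\lambda .$$

For the third term, fix $Z_l$. The contribution of index $l$ is a function of $X\setminus Z_l$ that takes values in $[0,\phi]$ and vanishes on sets larger than $\delta k$. Apply Lemma 10 to $X\setminus Z_l$ and $X'\setminus Z_l$, with $X'$ independent of $Z_l$. Averaging over $Z_l$ and using (6), the expected contribution is at most
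$$\mathbb Ec(X'\cup Z_l)+\eta_k\phi\le(t+1)\kappa+\eta_k\phi .$$

Set $\Lambda=2/\lambda+m(t+1)$. For large $k$ we have $m\eta_k\le1/8$, so (8) gives
$$\mathbb Ef(X)\le\mathrm{OPT}+\phi/4+\Lambda\kappa\le\tfrac32\mathrm{OPT}+\Lambda\kappa. \tag{9}$$
Adding $\Lambda$ times (7) to (9) proves the result with $\xi=1/(2\Lambda+2)$. ∎

### 5.2 The surrogate and its link

Let $\Phi(y)=(\chi_S(y))_{1\le|S|\le s}$ and $\Phi(p)=\mathbb E_p\Phi(y)$. We estimate this mean in the usual way, with
$$L(u,y)=\|u-\Phi(y)\|^2 .$$
On the polytope $\Phi(\Delta_{\mathcal Y})$, define
$$h_r(z)=\min\{\ell^f(r;p'):p'\in\Delta_{\mathcal Y},\ \Phi(p')=z\}.$$
The link $\psi$ projects $u$ onto the polytope and returns a report minimizing $h_r$ at the projection. It is deterministic; we make no claim about its running time.

**Theorem 12.** *For every $\gamma>0$, there is $\xi>0$ such that $\alpha^*(k,2^{\gamma k})\le2-\xi$ for all large $k$. One surrogate serves all $f\in\mathcal F_k$, with only the link depending on $f$.*

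*Proof.* Choose $\lambda\in(0,1/2)$ with $H_2(\lambda)\le\gamma$. The dimension of $L$ is at most $\sum_{j\le s}\binom kj\le2^{\gamma k}$.

Any sequence minimizing for $p$ converges to $\Phi(p)$. Each $h_r$ has a polyhedral epigraph and is therefore continuous on $\Phi(\Delta_{\mathcal Y})$. There are finitely many reports, so for large $n$ the report $r'=\psi(u_n)$ minimizes $h_r(\Phi(p))$ over $r$. This minimum is at most $\mathrm{OPT}(p)$.

Thus some $p'$ with $\Phi(p')=\Phi(p)$ has $\ell^f(r';p')\le\mathrm{OPT}(p)$. Equality of these moments makes $p$ and $p'$ $s$-indistinguishable, and Proposition 11 applies. ∎

**Corollary 13.** *For any sequence $d_k\ge k$, we have $\alpha^*(k,d_k)\to2$ if and only if $\log d_k=o(k)$. For every fixed $1\le\alpha<2$, the least dimension that permits $\alpha$-calibration for all $f\in\mathcal F_k$ is $2^{\Theta(k)}$.*

*Proof.* Theorem 2 gives $\alpha^*(k,d_k)\le2$. If $\log d_k=o(k)$, Theorem 9 gives
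$$\liminf_k\alpha^*(k,d_k)\ge\frac{1-5\epsilon}{1/2+10\epsilon}$$
for every small $\epsilon$. Otherwise, $d_k\ge2^{\gamma k}$ infinitely often for some $\gamma>0$, and Theorem 12 rules out convergence to $2$.

In the second claim, the lower bound is Theorem 9. For the upper bound, estimate all $2^k$ label probabilities by squared loss and report optimally for the estimate. ∎

## A Notation table

| Notation | Meaning |
|---|---|
| $\ell^f$, $L^f$ | Target loss and Lovász hinge |
| $\mathrm{OPT}(p)$ | Least expected target loss under $p$ |
| $\alpha^*(k,d)$ | Best worst-case factor in dimension at most $d$ |
| $\bar f_B$, $\rho(f)$ | Mean of $f$ over subsets of $B$; exact factor of $L^f$ |
| $\mu_0,\mu_1,\mu_2$ | Product measures with biases $\frac12,\ \frac12+\epsilon,\ \frac12+2\epsilon$ |
| $\sigma$ | The signed measure $3\mu_2-\mu_1-\mu_0$ |
| $\mathcal G$ | Up-sets of $\{0,1\}^N$ depending on at most $T$ coordinates |
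| $A_1,\dots,A_N$ | The cheap sets of the function (4) |
| $\mathcal P(W)$ | Distributions with the same expectations on $W$ as $\bar p$ |

## B Omitted proofs

### B.1 Omitted proofs from §4

**Proof of Lemma 3.** We differentiate entropy along the binomial interpolation of a maximum-entropy coupling. This method comes from work of Léonard, Hillion, and Samson on discrete entropic curvature; see Samson (2020). Here the reference measure moves with the interpolation, and we give the full computation.

Let $\pi$ be a distribution on pairs $x\le y$ in $\{0,1\}^n$. For $\theta\in[\theta_0,\theta_2]$, draw $(x,y)\sim\pi$. Obtain $z$ from $x$ by raising each coordinate with $x_i<y_i$ independently with probability $(\theta-\theta_0)/(2\epsilon)$. Let $\nu_\theta$ be the law of $z$, and let $K(\theta)=\mathrm{KL}(\nu_\theta\|\mu^\theta)$.

*Step 1: couplings of product form.* Suppose that, on all pairs $x\le y$, the coupling $\pi$ is a positive function of $x$ times a positive function of $y$. We show that $K''\ge4K$.

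Identify points with subsets of $[n]$. Absorbing powers of $2\epsilon$ into positive functions $a$ and $b$, we can write $\nu_\theta(z)=A(z)B(z)$, where
$$A(z)=\sum_{x\le z}a(x)(\theta-\theta_0)^{|z|-|x|},\qquad B(z)=\sum_{y\ge z}b(y)(\theta_2-\theta)^{|y|-|z|}.$$
Both functions are positive. We drop the subscript $\theta$ and use primes for derivatives in $\theta$. Then
$$A'(z)=\sum_{i\in z}A(z-i),\qquad B'(z)=-\sum_{i\notin z}B(z+i).$$

For an edge $e=(w,w+i)$ with $i\notin w$, put
$$J_e=A(w)B(w+i),\qquad \nu_e^0=\nu(w),\qquad\nu_e^1=\nu(w+i).$$
Thus $\nu'(z)$ is the sum of $J_e$ over edges entering $z$ from below, minus the sum over edges leaving $z$ upward. For each $w$ and each ordered pair of distinct $i,j\notin w$, put
$$Q=A(w)B(w+i+j),\quad R_A=\frac{A(w+i)A(w+j)}{A(w)A(w+i+j)},\quad R_B=\frac{B(w+i)B(w+j)}{B(w)B(w+i+j)} .$$
Expanding $\nu''=A''B+2A'B'+AB''$ gives
$$\sum_z\nu''\ln\nu=\sum_{w,i,j}Q\ln\frac{\nu(w)\nu(w+i+j)}{\nu(w+i)\nu(w+j)}=-\sum_{w,i,j}Q\ln(R_AR_B).$$

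Next expand $\sum_z(\nu')^2/\nu$. The cross terms for $(w,i,j)$ contribute $QR_B$ at $w$, $QR_A$ at $w+i+j$, and $-Q$ at each of $w+i$ and $w+j$. Hence
$$\sum_z\frac{(\nu')^2}{\nu}=\sum_eJ_e^2\Bigl(\frac1{\nu^0_e}+\frac1{\nu^1_e}\Bigr)+\sum_{w,i,j}Q\,(R_A+R_B-2).$$
Since $R-1\ge\ln R$ and $\sum_z\nu''=0$, adding these identities yields
$$\Bigl(\sum_z\nu\ln\nu\Bigr)''\ge\sum_eJ_e^2\Bigl(\frac1{\nu^0_e}+\frac1{\nu^1_e}\Bigr). \tag{10}$$

Let $m=\mathbb E_\nu|z|$, which is affine in $\theta$. We have $m=\sum_e\nu_e^1$, $n-m=\sum_e\nu_e^0$, and $m'=\sum_eJ_e$. Also
$$K=\sum_z\nu\ln\nu-m\ln\theta-(n-m)\ln(1-\theta).$$
Differentiate twice and use (10). Writing $c_e=\nu_e^1/(\nu_e^0+\nu_e^1)$, we get
$$\begin{aligned}K''&\ge\sum_e\left[\frac{(J_e-\nu_e^1/\theta)^2}{\nu_e^1}+\frac{(J_e-\nu_e^0/(1-\theta))^2}{\nu_e^0}\right]\\&\ge\sum_e(\nu_e^0+\nu_e^1)\frac{(c_e-\theta)^2}{\theta^2(1-\theta)^2}\\&\ge4\sum_e(\nu_e^0+\nu_e^1)\,\mathrm{KL}\bigl(\mathrm{Ber}(c_e)\,\|\,\mathrm{Ber}(\theta)\bigr)\ \ge\ 4K.\end{aligned}$$
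The second inequality is Cauchy–Schwarz. The third uses $\mathrm{KL}(\mathrm{Ber}(c)\|\mathrm{Ber}(\theta))\le(c-\theta)^2/(\theta(1-\theta))$ and $\theta(1-\theta)\le1/4$. The last is the Shannon entropy inequality $\sum_iH(z_i\mid z_{-i})\le H(z)$.

Now let $h(\tau)=K(\theta_1+\tau)+K(\theta_1-\tau)$ on $[0,\epsilon]$. We have $h'(0)=0$ and $h''\ge4h\ge0$. So $h\ge h(0)$, and integrating twice gives $h(\epsilon)\ge(1+2\epsilon^2)h(0)$. That is,
$$(1+2\epsilon^2)K(\theta_1)\le\tfrac12\bigl(K(\theta_0)+K(\theta_2)\bigr). \tag{11}$$

*Step 2: arbitrary marginals.* Given any $\pi$ on pairs $x\le y$, we find another such coupling with the same marginals that satisfies (11). Mix $\pi$ with weight $\eta>0$ of the uniform distribution on all pairs $x\le y$. Among couplings on these pairs with the marginals of the mixture, take the one of maximum entropy.

This coupling is strictly positive, because a strictly positive coupling is feasible and $-t\ln t$ has infinite slope at zero. The Lagrange conditions give it product form, so it satisfies (11). Let $\eta\to0$ along a convergent subsequence. Relative entropy to a measure of full support is continuous, so the limit also satisfies (11).

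*Step 3: application to $D$.* Give each $x\in D$ supply $\mu_0(x)$ and each $y\in D$ capacity $3\mu_2(y)$, and allow transport from $x$ to $y$ when $x\le y$. The neighborhood of any set of sources is its upward closure in $D$. The hypothesis therefore gives Hall's condition, and all the supply can be transported.

After normalizing, we have a coupling whose first marginal is $\mu_0(\cdot\mid D)$. Its second marginal is supported on $D$ and bounded by $3\mu_2/\mu_0(D)$. Replace it by the coupling from Step 2. With $t=\ln(1/\mu_0(D))$, we then have $K(\theta_0)=t$ and $K(\theta_2)\le t+\ln3$.

By order-convexity, $\nu_{\theta_1}$ is supported on $D$, so $K(\theta_1)\ge\ln(1/\mu_1(D))$. Substituting into (11) and using $\frac12\ln3\le1$ completes the proof. ∎

**Proof of Lemma 5.** Choose all bits $x_j^i$ independently and uniformly. It suffices to check (i) for $|J|=2T$. By Hoeffding's inequality and a union bound, (i) fails with probability at most
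$$N^{2T}4^T\exp(-2\epsilon^216^{-T}k),$$
which tends to zero by the choice of $\gamma_0$. For fixed nonempty $S$, the signs $(-1)^{|S\cap A_j|}$ are independent and uniform. So (ii) fails with probability at most $2^{k+1}\exp(-\sqrt N/2)$, which also tends to zero. ∎

**Proof of Lemma 7.** Let $u_n$ minimize the continuous, coercive function $L(u;\bar p)+\|u\|^2/n$. By the subdifferential sum rule, there are subgradients $g_n(y)\in\partial L(u_n,y)$ with $\mathbb E_{\bar p}\,g_n=-2u_n/n$.

Let $W_n$ be spanned by the constants and the $d$ coordinate functions of $g_n$. Every $p'\in\mathcal P(W_n)$ has $\mathbb E_{p'}g_n=-2u_n/n$. Thus $u_n$ also minimizes $L(u;p')+\|u\|^2/n$, and
$$L(u_n;p')\le L(u;p')+\|u\|^2/n\qquad\text{for all }u. \tag{12}$$

We have $0\le L(u_n,y)\le2^kL(0;\bar p)$. Pass to a subsequence along which $L(u_n,\cdot)$ converges to some $a\in\mathbb R^{\mathcal Y}$, and the orthogonal projections $\Pi_n$ onto $W_n$ converge. Their limit is the projection onto a subspace $W$ that contains the constants and has dimension at most $d+1$.

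Let $p\in\mathcal P(W)$ have full support, and set $p_n=p-\Pi_n(p-\bar p)$. Then $p_n\to p$ and $p_n-\bar p\perp W_n$, so $p_n\in\mathcal P(W_n)$ for large $n$. Taking limits in (12) gives $\langle a,p\rangle\le L(u;p)$ for every $u$. Mixing with $\bar p$ and taking limits extends this inequality to all of $\mathcal P(W)$. Since $L(u_n;p)\to\langle a,p\rangle$, the sequence is minimizing for every such $p$. ∎

**Proof of Lemma 8.** All norms are taken with respect to $\bar p$. By Auerbach's lemma, $W$ has a basis $w_1,\dots,w_m$ with $\|w_i\|_1=1$ in which every $w\in W$ has coefficients of absolute value at most $\|w\|_1$. Let
$$E=\Bigl\{y:\sum_i|w_i(y)|>m/\epsilon\Bigr\},\qquad\tilde w_i=w_i\mathbf 1_{E^c}.$$
Then $\bar p(E)\le\epsilon$ and $\|\tilde w_i\|_2^2\le m/\epsilon$.

Fix $r$. The minimax theorem and linear programming duality give
$$e_r=\max_{h\in[0,1]^{\mathcal Y}}\Bigl(\mathbb E_{\nu_r}h-\max_{p\in\mathcal P(W)}\mathbb E_ph\Bigr)=\max_{\substack{h\in[0,1]^{\mathcal Y}\\ w\in W,\ w\ge h}}\bigl(\mathbb E_{\nu_r}h-\mathbb E_{\bar p}w\bigr).$$
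Take a maximizing pair $(h,w)$. Since $w\ge0$ and $e_r\ge0$, we have $\|w\|_1\le1$. Also $h\le\mathbf 1_E+w\mathbf 1_{E^c}$ and $w\ge w\mathbf 1_{E^c}$. Therefore
$$e_r\le\nu_r(E)+\sum_{i=1}^m\bigl|\mathbb E_{\nu_r}\tilde w_i-\mathbb E_{\bar p}\tilde w_i\bigr|. \tag{13}$$

The average of $\nu_r(E)$ over $r$ is $\bar p(E)\le\epsilon$. As a function of $r$, the difference $\mathbb E_{\nu_r}\tilde w_i-\mathbb E_{\bar p}\tilde w_i$ has mean zero. Its Fourier coefficient at $S\ne\varnothing$ is that of $\tilde w_i$ multiplied by $\mathbb E_\nu\chi_S$. By Parseval's identity, its $L^2$ norm, and hence its $L^1$ norm, is at most $\beta\sqrt{m/\epsilon}$. Averaging (13) proves the lemma. ∎

### B.2 Omitted proofs from §5

**Proof of Lemma 10.** We use the small-error approximate degree of OR (Buhrman et al., 1999; see also de Wolf, 2008). There is an absolute constant $C_0\ge1$ such that, for $2^{-k}\le\zeta\le1/3$, some real polynomial of degree at most $C_0\sqrt{k\log_2(1/\zeta)}$ is within $\zeta$ of OR at every point of $\{0,1\}^k$. Negating the output and some of the inputs gives the same bound for the indicator of any single point.

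Take $\zeta=2^{-(\lambda/C_0)^2k}$, which is in the allowed range for large $k$. The approximating polynomials have degree at most $s$, so their expectations under $X$ and $X'$ agree. Hence $|\Pr[X=A]-\Pr[X'=A]|\le2\zeta$ for every $A$.

Choose $\delta\in(0,1/2)$ with $H_2(\delta)<(\lambda/C_0)^2$. At most $2^{H_2(\delta)k}$ sets have size at most $\delta k$. We may therefore take $\eta_k=2\zeta\cdot2^{H_2(\delta)k}$ for large $k$, and $\eta_k=2$ otherwise. ∎
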